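\documentclass{IEEEtran}
\usepackage{algorithm}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short Proofs of Two Stability Theorems for Routing in Overlay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two theorems of Rai, Singh and Modiano on routing in overlay networks, and derive both from one elementary inequality. The first theorem says that a centralized frame-based policy is throughput optimal when its frames are long enough. We keep their model: i.i.d.\ arrivals (of finite variance) with rate in the interior of the throughput region, and an underlay whose backlog is bounded when the injections respect its capacities. By counting each packet in a tunnel as part of the queue it is heading for, we replace the multi-slot analysis with a one-slot calculation. This proves the theorem for every frame length, provided the cumulative rounding error is bounded.

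The second theorem concerns a fluid model of their distributed policy with unit step size. It says that the queue-lengths are driven to a sublevel set of the dual function. We prove it without duality theory, and determine the sense in which this convergence holds.
\end{abstract}

\section{Introduction}

Backpressure routing \cite{tassiulas} stabilizes a network whenever the arrival rates are in the interior of its throughput region, but it needs control of every node. In an overlay network only some nodes are controllable. They communicate through tunnels in a legacy underlay, where a packet can wait for many slots before it reaches the next controllable queue. This delay is the main obstacle to the usual drift argument.

The overlay architecture was studied in \cite{jones}. In \cite{paschos}, a threshold policy was proved optimal for tunnels that do not overlap, using a multi-slot drift. Rai, Singh and Modiano \cite{rai} allowed overlapping tunnels and proved two theorems. Their Theorem~1 establishes the throughput optimality of a centralized policy with long frames. Their Theorem~2 is a convergence result for a fluid model of the distributed Optimal Overlay Routing Policy (OORP). Later, \cite{liang} obtained rate stability for more general underlays with a different algorithm, based on virtual queues. The only proofs of the two theorems that we know are those in \cite{rai}.

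In this paper, we prove both theorems from a two-line lemma, under the model assumptions of \cite{rai} recalled in Section~II. For the centralized policy, we add the packets in flight to the queue at the far end of their tunnel. Leaving a tunnel does not change this sum, so the delay drops out of the drift. The proof needs no comparison policy, no multi-slot queue bound and no lower bound on the frame length. For OORP, the same lemma gives the required descent inequality in one line. The saving is largest for the first theorem, since the original proof of the second was already short.

The ingredients have earlier sources. The quadratic Lyapunov function comes from \cite{tassiulas}, and its tolerance of outdated backlogs is standard \cite{neely}. Stock on hand plus stock on order is the classical inventory position \cite{karlin}. Packets in flight appear in the routing rules of \cite{jones,paschos}; here they appear only in the analysis. The closest general principle is that of Valls and Leith \cite{valls}: queues whose cumulative increments stay close can substitute for one another in a max-weight rule. They use the continuity of the Skorokhod map, which our lemma makes unnecessary. Our estimates for OORP follow the usual analysis of constant-step subgradient methods \cite{nedic}, as does the proof in \cite{rai}.

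Section~II sets up the model. Section~III reviews the existing proofs and gives the lemma. Sections~IV and~V treat the centralized and the distributed policy. The Appendix checks three variants of the centralized policy.

\section{Model}

We use the model of \cite{rai}. The network is a finite directed graph $(N,E)$ with capacities $c_{ab}>0$. Its nodes are divided into overlay nodes $\mathcal O$ and underlay nodes $U$, and it carries a finite set $K$ of commodities in slotted time. Vector inequalities, $\max$ and $[\cdot]^+$ act on each coordinate. We write $\|\cdot\|$ for the Euclidean norm and $\one$ for the all-ones vector.

\subsection{Overlay}

A tunnel $l=(l_1,\dots,l_{|l|})$ is a fixed acyclic path between two overlay nodes whose inner nodes are in $U$. The set $L$ of tunnels includes the direct links between overlay nodes. The backlog vector $Q(t)$ has a coordinate $Q_i^k(t)$ for each $i\in\mathcal O$ and each commodity $k$ not destined for $i$. The backlog at a destination is taken to be zero. For a vector $F=(F_l^k)$, define on the same coordinates
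\[
\out(F)_i^k=\sum_{l:\,l_1=i}F_l^k,\qquad
\inn(F)_i^k=\sum_{l:\,l_{|l|}=i}F_l^k,
\]
and let $\mu(F)=\out(F)-\inn(F)$.

In slot $t$, let $F(t)$ count the packets entering the tunnels, $\bar F(t)$ those leaving them, and $A(t)$ the external arrivals. Then
\begin{equation}\label{queue}
Q(t+1)=\big[Q(t)+A(t)-\out(F(t))+\inn(\bar F(t))\big]^+ .
\end{equation}
A node that runs short sends dummy packets, as in \cite{paschos}; the Appendix shows that this can be avoided. The initial state is fixed. The vectors $A(t)$ are i.i.d., each independent of the past, with mean $\lambda$ and a finite second moment.\footnote{The second moment is implicit in the drift constant of \cite{rai}. Without it, even a single queue has infinite mean backlog in steady state \cite{kiefer}.}

Let $P$ be the compact set of all $F\ge0$ that satisfy
\begin{equation}\label{cap}
\sum_{l:\,(a,b)\in l}\sum_k F_l^k\le c_{ab}
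\end{equation}
for every $(a,b)\in E$. The throughput region $\Lambda$ consists of the $\lambda\geq0$ with $\lambda\le\mu(F)$ for some $F\in P$. As in \cite{rai}, $\lambda$ lies in the interior of $\Lambda$, so there are $\epsilon>0$ and $F^\circ\in P$ with
\begin{equation}\label{slack}
\mu(F^\circ)\ge\lambda+\epsilon\one .
\end{equation}
A queue is \emph{strongly stable} if the time average of its expected backlog is bounded.

\subsection{Underlay}

Let $H_l^k(t)$ be the number of commodity $k$ packets in flight in tunnel $l$, so that
\begin{equation}\label{flight}
H(t+1)=H(t)+F(t)-\bar F(t).
\end{equation}
The forwarding scheme is assumed in \cite{rai} to be universally stable, and the assumption is used there in the following form. It is all that Section~IV needs about the underlay.

\smallskip\noindent
\textbf{Assumption (U).} Suppose there is a constant $\sigma$ such that, for each link $(a,b)$ and any $n$ consecutive slots, at most $nc_{ab}+\sigma$ packets enter the tunnels that use $(a,b)$. Then $H(t)$ is bounded by a deterministic constant.
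\smallskip

The original definition of universal stability \cite{andrews} concerns loads strictly below capacity. The Appendix covers that weaker assumption as well.

\section{Background}

The proof of Theorem~1 in \cite{rai} first constructs a stationary policy from a rational approximation of a feasible flow. It then proves a lemma on the service that this policy provides over $T$ slots, bounds the $T$-slot evolution of the queues, and compares the two policies. The packets in flight cost a constant multiple of the backlog in every frame. The resulting drift bound has the form
\begin{equation}\label{old}
C_1T^2-(T\epsilon-2C_2)\|Q(t)\|_1 ,
\end{equation}
which is useful only if $T>2C_2/\epsilon$. The proof of Theorem~2 uses complementary slackness to show that $0$ is dual optimal, and then applies the subgradient inequality.

The loss in (\ref{old}) is avoidable, because the packets in flight at the end of one slot are those in flight at the start of the next. The following lemma carries them along as a shift $h$.

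\begin{lemma}\label{lem}
If real vectors satisfy $0\le x'\le[x-w+h-h']^+$, then
\[
\|x'+h'\|^2\le\|x+h-w\|^2+\|h'\|^2 .
\]
\end{lemma}
\begin{proof}
Adding $h'$ gives $h'\le x'+h'\le\max(x+h-w,\,h')$. So in each coordinate, $(x'+h')^2$ is at most the larger of $(x+h-w)^2$ and $(h')^2$. Sum over the coordinates.
\end{proof}

\section{Centralized Solution}

Algorithm~\ref{alg} is the centralized policy of \cite{rai}. Its objective, written there as $\sum_{k,l}F_l^k(Q^k_{l_1}-Q^k_{l_{|l|}})$, equals $Q\cdot\mu(F)$.

\begin{algorithm}[h]
\caption{Centralized Policy of \cite{rai}, frame length $T$}\label{alg}
\begin{enumerate}
\item At each time $\tau\in\{0,T,2T,\dots\}$, choose
\[
F^*\in\argmax_{F\in P}\;Q(\tau)\cdot\mu(F),
\]
and set $F^*(t)=F^*$ for $\tau\le t<\tau+T$.
\item Inject packets at the rates $F^*(t)$. Round fractional rates so that $R(t)=\sum_{s<t}(F(s)-F^*(s))$ stays bounded by a deterministic constant.
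\end{enumerate}
\end{algorithm}

Step~2 allows a rate $p/q$ to be realized by $p$ packets every $q$ slots when $q$ divides $T$. For arbitrary rates and any $T$, one can round the cumulative totals down, which keeps each entry of $R$ in $(-1,0]$. Rounding that only approximates the rates is treated in the Appendix.

Since $F^*(t)\in P$ and $R$ is bounded, Assumption~(U) applies and $H$ is bounded. Hence
\[
h(t)=\inn(H(t))+\mu(R(t))
\]
satisfies $\|h(t)\|\le B$ for a constant $B$. Without rounding, $h_i^k$ is just the number of commodity $k$ packets in flight toward node $i$. Let $C$ bound both $\|\mu(F)\|$ on $P$ and $\|\out(F(t))-\inn(\bar F(t))\|$, and put $M=C+(\E\|A(0)\|^2)^{1/2}$.

\begin{theorem}\label{thm1}
In the model of Section~II, with $\lambda$ in the interior of $\Lambda$ and under Assumption~(U), Algorithm~\ref{alg} makes all queues strongly stable for every $T\ge1$. The underlay backlog is deterministically bounded, and
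\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}\E\|Q(t)\|_1\le\frac{(M+B)^2+4(T-1)M^2}{2\epsilon}.
\]
\end{theorem}

\begin{proof}
The underlay was bounded above. By (\ref{flight}) and the definition of $h$, equation (\ref{queue}) reads
\begin{equation}\label{shift}
Q(t+1)=\big[Q(t)-w(t)+h(t)-h(t+1)\big]^+,
\end{equation}
where $w(t)=\mu(F^*(t))-A(t)$. Put $Z=Q+h$. Lemma~\ref{lem} gives
\[
\|Z(t+1)\|^2\le\|Z(t)-w(t)\|^2+B^2 .
\]
Let $v=\mu(F^*(t))-\lambda$. Since $A(t)$ is independent of $Z(t)$ and $F^*(t)$, and $\E\|w(t)\|^2\le M^2$, expanding the square yields
\begin{equation}\label{drift}
\E\|Z(t+1)\|^2-\E\|Z(t)\|^2\le M^2+B^2-2\E[Z(t)\cdot v].
\end{equation}
These moments are finite by induction on $t$.

Let $\tau$ be the start of the current frame and let $v^\circ=\mu(F^\circ)-\lambda$. Then
\begin{align}
Z(t)\cdot v={}&Q(t)\cdot v^\circ+Q(\tau)\cdot(v-v^\circ)\nonumber\\
&+(Q(t)-Q(\tau))\cdot(v-v^\circ)+h(t)\cdot v .\label{split}
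\end{align}
The first term is at least $\epsilon\|Q(t)\|_1$ by (\ref{slack}). The second is nonnegative by Step~1. We have $\|v\|,\|v^\circ\|\le M$, and (\ref{queue}) gives $\E\|Q(t)-Q(\tau)\|\le(T-1)M$. So the last two terms have total expectation at least $-2(T-1)M^2-BM$. Thus (\ref{drift}) becomes
\begin{multline*}
\E\|Z(t+1)\|^2-\E\|Z(t)\|^2\\
\le(M+B)^2+4(T-1)M^2-2\epsilon\,\E\|Q(t)\|_1 .
\end{multline*}
Sum over $t<n$, drop $\E\|Z(n)\|^2\ge0$, and divide by $2\epsilon n$.
\end{proof}

This contains Theorem~1 of \cite{rai}, which asks for $T$ to be large. With the network constants held fixed, our backlog bound is of order $1/\epsilon$ for any fixed $T$. The bound $C_1T^2/(T\epsilon-2C_2)$ that follows from (\ref{old}) is of order $1/\epsilon^2$ for the best $T$.

\section{Fluid Formulation and Distributed Solution}

We now turn to OORP in the fluid model of \cite{rai}, where the arrival rate $\lambda$ is constant. Assumption~(U) is not needed in this section.

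\subsection{Dual problem}

Let $X\supseteq P$ be the compact set of flows $f\ge0$ that satisfy (\ref{cap}) on the links leaving overlay nodes. The vector $g(f)$ lists the slack in the remaining constraints:
\begin{align*}
g_i^k(f)&=\mu(f)_i^k-\lambda_i^k,\\
g_{ab}(f)&=c_{ab}-\sum_{l:\,(a,b)\in l}\sum_kf_l^k\qquad(a\in U).
\end{align*}
The dual function of \cite{rai} is
\[
D(q)=\max_{f\in X}\;q\cdot g(f).
\]
The maximization separates over the links leaving overlay nodes. Each such link gives its capacity to a tunnel and commodity of largest weight, and idles if no weight is positive. This rule is OORP.

As in \cite{rai}, let $G$ be a constant that strictly exceeds the norm of every subgradient of $D$, and let
\[
S=\{q\ge0:\;D(q)\le G^2/2\}.
\]
Put $G_0=\max_{f\in X}\|g(f)\|$. Every $g(f)$ is a subgradient at $0$, because $D(q)\ge q\cdot g(f)$ and $D(0)=0$. Therefore $\eta=G^2-G_0^2$ is positive.

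\subsection{Queue-lengths as dual variables}

Let $\hat q(t)\ge0$ collect the overlay and underlay queue-lengths. OORP chooses a flow $f^*(t)$ that attains $D(\hat q(t))$. With unit step size, the queueing model of \cite{rai} is
\begin{equation}\label{fluid}
\hat q(t+1)=[\hat q(t)-\hat g(t)]^+ .
\end{equation}
Here $\hat g(t)$ is obtained from $g(f^*(t))$ by multiplying the tunnel flows that enter each queue by arbitrary factors in $[0,1]$, which represent upstream bottlenecks. Entering flows have a minus sign in $g$, so $\hat g(t)\ge g(f^*(t))$. Like Theorem~2 of \cite{rai}, the next result is about this recursion. We make no claim for an underlay whose dynamics do not fit it.

\begin{theorem}\label{thm2}
Let $\hat q$ follow (\ref{fluid}) under OORP, from any $\hat q(0)\ge0$ and with any reduction factors. Then $\hat q$ converges to $S$ in the following senses.
\begin{enumerate}
\item[(a)] If $\hat q(t)\notin S$, then $\|\hat q(t+1)\|^2<\|\hat q(t)\|^2-\eta$. Hence, from any time $t$, the set $S$ is reached within $\|\hat q(t)\|^2/\eta$ slots.
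\item[(b)] The average $\frac1n\sum_{t<n}\hat q(t)$ lies in $S$ for every positive integer $n\ge\|\hat q(0)\|^2/\eta$.
\item[(c)] If $\lambda$ is in the interior of $\Lambda$, then $\hat q$ is bounded. If also $G$ is large enough, depending only on the network and $\lambda$, then $\hat q(t)\in S$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} with $h=h'=0$ and $w=g(f^*(t))$. Since $\hat q(t)\cdot w=D(\hat q(t))$,
\begin{align}
\|\hat q(t+1)\|^2&\le\|\hat q(t)-w\|^2\nonumber\\
&\le\|\hat q(t)\|^2-2D(\hat q(t))+G_0^2 .\label{descent}
\end{align}
Outside $S$ we have $2D>G^2$, which proves (a).

Summing (\ref{descent}) gives $2\sum_{t<n}D(\hat q(t))\le\|\hat q(0)\|^2+nG_0^2$. This is at most $nG^2$ for the stated $n$, and (b) follows because $D$ is convex.

For (c), take $\theta<1$ close to $1$. By (\ref{cap}) and (\ref{slack}), $g(\theta F^\circ)\ge\delta\one$ for some $\delta>0$. So $D(q)\ge\delta\|q\|_1\ge\delta\|q\|$ for $q\ge0$. By (\ref{descent}), $\|\hat q\|^2$ falls by more than $G_0^2$ whenever $\|\hat q\|>G_0^2/\delta$, and no step raises $\|\hat q\|$ by more than $G_0$. Thus $\hat q$ enters the ball of radius $\rho=G_0^2/\delta+G_0$ and stays there. On that ball $D\le G_0\rho$, so it suffices to take $G^2\ge2G_0\rho$.
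\end{proof}

The strict decrease in part (a) is what the proof in \cite{rai} establishes under the name of convergence to $S$. One cannot also require the distance from $\hat q(t)$ to $S$ to vanish for every admissible $G$. Consider a source joined to its destination by one link of capacity $2$, with $\lambda=1$. Then $g(f)=f-1$ on $X=[0,2]$ and $D(q)=|q|$. So $G=1.2$ is admissible and $S=[0,0.72]$, while OORP produces the queue-lengths $0,1,0,1,\dots$. The condition on $G$ in (c) therefore cannot be dropped.

\section{Conclusion}

Both theorems of \cite{rai} follow from Lemma~\ref{lem} and the expansion of a square. For the centralized policy, the shift by the packets in flight removes the tunnel delay from the drift, and with it the need for long frames. For the fluid model of OORP, no shift is needed, and the linear term of the square is the dual function itself. Our argument does not settle the stability of OORP over a packet-level underlay, where a queue can receive old backlog in a slot in which nothing is injected.

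\appendix[Variants of the Centralized Policy]

\subsection{No dummy packets}
Suppose a queue that cannot fill its schedule $F(t)$ sends everything it has and nothing more. Then (\ref{queue}) still holds, while (\ref{flight}) holds with $\le$. Hence (\ref{shift}) holds with $\le$, which is all that Lemma~\ref{lem} requires. Assumption~(U) still applies because fewer packets are injected. The rest of the proof is unchanged.

\subsection{Approximate rates}
Suppose the average rate sent in a frame is a vector $F'\in P$, chosen at the start of the frame, with $\|\mu(F')-\mu(F^*)\|_\infty\le\epsilon/2$. Sending $\lfloor T(F^*)_l^k\rfloor$ packets per frame achieves this once $T\ge2|L|/\epsilon$. Use $F'$ in place of $F^*$ in the definitions of $R$, $w$ and $v$. Then $R$ vanishes at the frame boundaries, so it is bounded. The second term of (\ref{split}) is now at least $-\frac\epsilon2\|Q(\tau)\|_1$, and $\E\|Q(\tau)\|_1$ exceeds $\E\|Q(t)\|_1$ by at most a constant. The final drift inequality therefore holds with $\epsilon/2$ and a larger constant, and strong stability follows.

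\subsection{Underlays stable only below capacity}
Suppose Assumption~(U) is available only with $\theta c_{ab}$ in place of $c_{ab}$, for each $\theta<1$. Choose $\theta<1$ with $\theta(\lambda+\epsilon\one)\ge\lambda+\frac\epsilon2\one$, and maximize over $\theta P$ in Step~1. The proof applies with $\theta F^\circ$ and $\epsilon/2$ in place of $F^\circ$ and $\epsilon$. The constant $B$ may now depend on $\theta$.

\begin{thebibliography}{99}
\bibitem{tassiulas} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, pp.~1936--1948, 1992.
\bibitem{jones} N. M. Jones, G. S. Paschos, B. Shrader and E. Modiano, ``An overlay architecture for throughput optimal multipath routing,'' \emph{Proc. ACM MobiHoc}, pp.~73--82, 2014.
\bibitem{paschos} G. S. Paschos and E. Modiano, ``Throughput optimal routing in overlay networks,'' arXiv:1409.1739, 2014.
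\bibitem{rai} A. Rai, R. Singh and E. Modiano, ``A distributed algorithm for throughput optimal routing in overlay networks,'' arXiv:1612.05537, 2016. Theorem numbers refer to this version.
\bibitem{liang} Q. Liang and E. Modiano, ``Optimal network control in partially-controllable networks,'' arXiv:1901.01517, 2019.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{karlin} S. Karlin and H. Scarf, ``Inventory models of the Arrow--Harris--Marschak type with time lag,'' in \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
\bibitem{valls} V. Valls and D. J. Leith, ``Descent with approximate multipliers is enough: Generalising max-weight,'' arXiv:1511.02517, 2015.
\bibitem{nedic} A. Nedi\'c and A. Ozdaglar, ``Approximate primal solutions and rate analysis for dual subgradient methods,'' \emph{SIAM J. Optimization}, vol.~19, pp.~1757--1780, 2009.
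\bibitem{kiefer} J. Kiefer and J. Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol.~27, pp.~147--161, 1956.
\bibitem{andrews} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol.~48, pp.~39--69, 2001.
\end{thebibliography}

\end{document}
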